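# Half a Step of Remote Observation: Near-Optimal Non-Convex Rates for ARSG

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. proved that their adaptive remote stochastic gradient method (ARSG) reaches a squared gradient norm of $O(1/\sqrt T)$ on smooth non-convex problems. Their bound depends on the dimension and has the same form as the bound for AMSGRAD. We prove a sharper bound under weaker assumptions. Let the curvature of the objective lie in $[-\ell,L]$, let $\Delta$ be the initial gap, and let $\sigma^2$ be the noise variance. With a suitable hyper-parameter schedule, the last iterate of ARSG has expected squared gradient norm of order

$$\sigma\sqrt{\frac{\ell\Delta}{T}}+\frac{\sqrt{L\ell}\,\Delta}{T}+\frac{L\Delta}{T^2}+\frac{\sigma^2\log^2(e+\min\{L/\ell,T\})}{T},$$

times the condition number of the preconditioner. The dimension does not appear, and the $1/\sqrt T$ term involves only the negative curvature. The first three terms match known lower bounds, and the last does so up to one logarithm. The result holds for every observation distance above $1/2$. This threshold is sharp: below $1/2$, a range that includes AMSGRAD, every schedule of the same two-phase type has worst-case rate $\Omega(L\Delta/T)$, even with exact gradients.

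## 1. Introduction and related work

First-order training methods commonly use momentum, coordinatewise scaling, or both. ARSG [1] combines the scaling of AMSGRAD [2] with a momentum step whose gradient is observed ahead of the current point. Without scaling it is called RSG, and coincides with quasi-hyperbolic momentum [3]. The main convergence result of [1, Theorem 2] is

$$\min_{t\le T}\mathbb E\|\nabla f(x_t)\|^2\le \frac{D_1\dot\alpha}{\epsilon\sqrt T}+\frac{D_2}{\dot\alpha\sqrt T}+\frac{D_3d+D_4}{T\sqrt\epsilon}+\frac{(D_5d+D_6)\dot\alpha}{T^{3/2}\epsilon},\tag{1}$$

for step size $\dot\alpha/\sqrt T$, dimension $d$ and stabilizer $\epsilon$. The remote observation affects only the constants $D_i$. Two lines of work bear on this bound.

The first concerns adaptive methods. Dimension-dependent rates of order $1/\sqrt T$, up to logarithms, are known for AMSGRAD [4, 5, 6]. Large momentum gives dimension-free bounds for ADAM [7]. On weakly convex problems, heavy ball [8] and AMSGRAD [9] have been analyzed through the gradient of the Moreau envelope. None of these bounds is accelerated.

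The second concerns methods that exploit a small negative curvature $\ell$. With exact gradients, the number of iterations needed for gradient norm $\delta$ falls from $L\Delta/\delta^2$ to about $\sqrt{L\ell}\Delta/\delta^2$ [10, 11]. With noise, the closest result we know is Allen-Zhu's SGD4 [12], which uses

$$O\Big(\frac{\ell\Delta\sigma^2}{\delta^4}+\frac{L\Delta+\sigma^2\log^3(1/\delta)}{\delta^2}\Big)\tag{2}$$

gradients. Foster et al. [13] accelerate the convex case, with an extra logarithm in the deterministic term. All these methods solve a sequence of regularized subproblems. Alacaoglu [14] asks whether a single loop can replace this recursive regularization.

This paper makes the following contributions.

- We improve (1) to a dimension-free, accelerated bound on the last iterate, in which only $\ell$ enters the $1/\sqrt T$ term (Theorem 2). The ARSG update is unchanged. Without scaling, the bound also improves on (2), using a single loop.
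- We show that observation distance $1/2$ is the threshold for this acceleration (Theorems 1 and 2). This separates ARSG from AMSGRAD by a factor of order $\sqrt{L/\ell}$ among two-phase schedules.
- The proof uses a potential that can only decrease when the preconditioner changes. The correlation between preconditioner and noise therefore produces no dimension-dependent term.

Several ideas come from earlier work. Shi et al. [15] showed that a gradient-correction coefficient above $1/2$ suffices for acceleration on convex problems with exact gradients. Our counterexample extends the polygonal heavy-ball cycles of Goujaud et al. [16] and uses the interpolation conditions of [17]. The upper bound draws on averaged lower models [18], the kinetic energy argument of [19], the decreasing momentum of OGM-G [20], the coarse-to-fine scales of [12], and random stopping [21].

## 2. Method

**Notation.** Norms are Euclidean, and $\|v\|_P^2=\langle v,Pv\rangle$. Squares, roots, quotients and maxima of vectors are elementwise. The stochastic gradient is $g_t=\nabla f(x_t)+\zeta_t$, and $\mathcal F_t$ is the history through $g_t$. We write $f^*=\inf f$ and read $1/0$ as $+\infty$.

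As in [1, Theorem 2], the projection is omitted. Starting from $m_0=v_0=0$ and $\hat v_0=(\epsilon,\dots,\epsilon)$, ARSG performs

$$\begin{aligned}
m_t&=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t,\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad \hat v_t=\max(\hat v_{t-1},v_t),\\
x_{t+1}&=x_t-\alpha_t\big((1-\mu_t)m_t+\mu_tg_t\big)/\sqrt{\hat v_t},
\end{aligned}\tag{3}$$

with $\beta_{1t},\beta_2,\mu_t\in[0,1)$. RSG is obtained by fixing every entry of $\hat v_t$ at $\epsilon$.

For constant $\beta_{1t}=\beta$ and $\mu_t=\mu$, the *observation distance* is

$$\eta=\frac{\beta\mu}{1-\beta}.$$

It measures, in steps, how far ahead the gradient is observed. Heavy ball and AMSGRAD have $\eta=0$, and Nesterov's method has $\eta=\beta$.

We use the normalized preconditioner $P_t=\sqrt\epsilon\,\mathrm{diag}(\hat v_t)^{-1/2}$. It satisfies $0\prec P_{t+1}\preceq P_t\preceq I$.

## 3. Hyper-parameter selection guided by the dynamics

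A *two-phase schedule* uses constants $(\alpha,\beta,\mu)$ before a switching time $\tau$. It then runs through a fixed finite list of hyper-parameter triples, called the *tail*, and stops. The tail is arbitrary and may be empty.

We first determine which observation distances cannot give acceleration.

**Theorem 1.** *Fix $L,\Delta,\epsilon>0$, $\beta_2\in[0,1)$, and a two-phase schedule whose constants have $\eta<1/2$. For every sufficiently large $T$, there are a convex $f$ with $L$-Lipschitz gradient and a point $x_1$ with $f(x_1)-f^*\le\Delta$ such that the following holds. With exact gradients, and for every $\tau\le T$, all iterates of ARSG satisfy*

$$\|\nabla f(x_t)\|^2\ge\frac{(1-2\eta)^2L\Delta}{400\,T}.$$

*If $\alpha L/\sqrt\epsilon\ge200/(1-2\eta)^2$, a single $f$ keeps the gradient norm above a positive constant for all $\tau$ and $t$. The same statements hold for RSG.*

Thus, below half a step, small step sizes are slow and large ones can fail to converge.

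Next, we give a schedule for any fixed $\eta>1/2$. The constants $L,\ell,\sigma,\Delta$ are those of assumptions A1 and A3 in Section 4. Set

$$c=\frac{2\eta-1}{20\eta^2}\le\frac1{20},\qquad N=\Big\lfloor\frac{cT}{17}\Big\rfloor,$$

$$\lambda=\min\Big\{\frac1{400\ell},\frac{N^2}{L},\frac{N\Delta}{\sigma^2}\Big\},\qquad
\theta=c\min\Big\{1,\frac1{\sqrt{L\lambda}},\sqrt{\frac{\Delta}{\lambda\sigma^2N}}\Big\},\qquad K=\log(e+L\lambda).\tag{4}$$

Draw $\tau$ uniformly from $\{1,\dots,N\}$, independently of the oracle, and put $\lambda_0=\lambda$.

- **Constant phase.** For $0\le t<\tau$, set $\theta_t=\theta$ and $\lambda_{t+1}=\lambda$.
- **Tail.** For $t\ge\tau$, as long as $\lambda_t>1/L$, set
$$\theta_t=c\min\{(L\lambda_t)^{-1/2},K/N\},\qquad \lambda_{t+1}=(1-\theta_t/4)\lambda_t.$$
When $\sigma=0$, omit the entry $K/N$.

In both phases, run (3) with

$$\beta_{1,t+1}=1-\theta_t,\qquad \mu_t=\frac{\eta\theta_t}{1-\theta_t},\qquad \alpha_t=\sqrt\epsilon\,a_t,\qquad a_t=\frac{\theta_t\lambda_{t+1}}{1-\theta_t/2}.\tag{5}$$

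After the tail, set $\alpha_t=0$. These values are admissible, since $\mu_t\le2\eta c<1$.

The scale $\lambda_t$ is roughly the normalized step size times the memory of the momentum. The constant phase searches at a coarse scale, which may be as large as order $1/\ell$. The tail lowers the scale to $1/L$, where a small averaged gradient and a small model gap imply a small true gradient.

## 4. Convergence Analysis

We use three assumptions.

**A1.** The function $f:\mathbb R^d\to\mathbb R$ has $L$-Lipschitz gradient, $f(x_1)-f^*\le\Delta$, and $f+\frac\ell2\|\cdot\|^2$ is convex for some $\ell\in[0,L]$.

**A2.** For a constant $\chi\ge1$, we have $P_t\succeq I/\chi$ almost surely for all $t$.

**A3.** $\mathbb E[\zeta_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[\|\zeta_t\|^2\mid\mathcal F_{t-1}]\le\sigma^2$.

Every function with $L$-Lipschitz gradient satisfies the convexity condition with $\ell=L$. If $\|g_t\|_\infty\le G$, then A2 holds with $\chi=\max\{1,G/\sqrt\epsilon\}$. For RSG it holds with $\chi=1$ and no bound on the gradients. So these assumptions cover the setting of [1], without its bounded domain or its $\ell_1$ gradient bound.

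**Theorem 2.** *Assume A1–A3, and let $\eta>1/2$ and $T\ge17/c$. For every $\beta_2\in[0,1)$ and $\epsilon>0$, ARSG with the schedule (4)–(5) satisfies*

$$\mathbb E\|\nabla f(x_T)\|^2\le C_\eta\,\chi\left(\sigma\sqrt{\frac{\ell\Delta}{T}}+\frac{\sqrt{L\ell}\,\Delta}{T}+\frac{L\Delta}{T^2}+\frac{\sigma^2K^2}{T}\right).\tag{6}$$

*Here $C_\eta$ depends only on $\eta$, the expectation includes $\tau$, and $K\le\log(e+\min\{L/\ell,\,T^2,\,L\Delta T/\sigma^2\})$. The same bound holds for RSG with $\chi=1$.*

With $\ell=L$, Theorem 2 gives $O(\chi(\sigma\sqrt{L\Delta/T}+(L\Delta+\sigma^2)/T))$. This removes the dimension from (1). The factor $\chi$ has the same order $\epsilon^{-1/2}$ as the leading term of (1) after $\dot\alpha$ is optimized. For $\ell<L$, both $\sigma\sqrt{L\Delta/T}$ and $L\Delta/T$ gain a factor $\sqrt{\ell/L}$. For $\ell=0$, the $1/\sqrt T$ term disappears.

The threshold in $\eta$ is sharp. Take $\sigma=0$ and $\ell>0$. For large $T$, the constants and the tail in (4)–(5) do not depend on $T$, so they form a two-phase schedule. Theorem 2 gives it the rate $O(\chi\sqrt{L\ell}\Delta/T)$. By Theorem 1, every two-phase schedule with $\eta<1/2$ has rate $\Omega(L\Delta/T)$, on examples that satisfy A1 for every $\ell$ and A2 with $\chi=1$.

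We now compare with general first-order methods.

**Corollary 3.** *Assume A1 and A3, fix $\eta>1/2$, and let $0<\delta^2\le L\Delta$. Put $\Lambda=\log(e+\min\{L/\ell,L\Delta/\delta^2\})$. Then RSG attains $\mathbb E\|\nabla f(x_T)\|^2\le\delta^2$ with*

$$T=O\Big(\frac{\ell\Delta\sigma^2}{\delta^4}+\frac{\sqrt{L\ell}\,\Delta}{\delta^2}+\frac{\sqrt{L\Delta}}{\delta}+\frac{\sigma^2\Lambda^2}{\delta^2}\Big).$$

*Under A2, the same holds for ARSG with $\delta^2/\chi$ in place of $\delta^2$.*

Compared with (2), $L$ is replaced by $\sqrt{L\ell}$ in the $\Delta/\delta^2$ term, and one logarithm is saved. For sufficiently small $\delta$ and large dimension, the following lower bounds are known.

- The first term is necessary for all algorithms, by [22] applied to functions with $\ell$-Lipschitz gradient.
- The second is necessary for linear-span algorithms [23].
- The third is necessary already for convex functions, and so is the fourth with $\Lambda$ in place of $\Lambda^2$ [13].

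All proofs are in the supplementary materials below. They do not use these lower bounds.

## 5. Conclusions

With an observation distance above half a step, ARSG attains an accelerated, dimension-free rate whose leading noise term depends only on the negative curvature. Below half a step, no two-phase schedule does so.

The improvement requires tuning. Our schedule uses upper bounds on $L,\ell,\sigma,\Delta$, whereas (1) holds for arbitrary fixed $\beta_1$ and $\mu$. We do not settle the case $\eta=1/2$, or general time-varying schedules with $\eta<1/2$.

## Supplementary materials

### A. Proof of Theorem 1

In this section, put $\theta=1-\beta$, $\kappa=1-2\eta$ and $a=\alpha/\sqrt\epsilon$. Let $S$ be the sum of the tail step sizes, divided by $\sqrt\epsilon$.

It suffices to find Lipschitz examples for RSG. Indeed, let $W$ be the isometry that repeats each coordinate $k$ times and divides by $\sqrt k$. Replace $f$ by $f(W^\top\cdot)$ and $x_1$ by $Wx_1$. This preserves convexity, smoothness, the gap, and the gradient norms along RSG. For large $k$, all gradient coordinates have magnitude at most $\sqrt\epsilon$. Then every entry of $\hat v_t$ equals $\epsilon$, and ARSG equals RSG.

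**Step 1: small step sizes.** Suppose $aL<200/\kappa^2$, and set $\delta^2=\Delta/(1/L+aT+S)$. On $\mathbb R$, let $f(x)=Lx^2/2$ for $|x|\le\delta/L$ and $f(x)=\delta|x|-\delta^2/(2L)$ otherwise. Start at $x_1=\Delta/\delta$, so that $f(x_1)\le\Delta$.

While $x_t\ge\delta/L$, we have $g_t=\delta$ and $0\le m_t\le\delta$. The total displacement is therefore at most $\delta(aT+S)=x_1-\delta/L$. Hence every gradient equals $\delta$. For large $T$, we have $\delta^2\ge\kappa^2L\Delta/(400T)$.

From now on, assume $aL\ge200/\kappa^2$. We construct triples $(x_t,g_t,f_t)$ that follow the constant phase and satisfy

$$f_j\ge f_t+\langle g_t,x_j-x_t\rangle+\frac{\|g_j-g_t\|^2}{2L}\qquad\text{for all }j,t.\tag{7}$$

**Step 2: a polygonal orbit.** Identify $\mathbb R^2$ with $\mathbb C$. Let $z=e^{2\pi i/n}$ with $n\ge2$, and put $\omega=1-1/z$. Substitution shows that $x_t=z^t$, $g_t=\gamma z^t$ and $m_t=m^\circ z^t$ satisfy the RSG recursions when

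$$m^\circ=\frac{\theta\gamma}{\theta+\beta\omega},\qquad \frac1\gamma=\frac{a\theta(1+\eta\omega)}{(1-z)(\theta+\beta\omega)}.$$

Write $1/\gamma=A+iB$ and take $f_t=0$. If $z^{j-t}=e^{i\psi}$, then (7) reads

$$(A-1/L)(1-\cos\psi)+B\sin\psi\ge0.$$

We choose $n$ so that this holds for all $j,t$, and so that $A>1/L$.

If $\theta>\kappa/2$, take $n=2$. Then $B=0$, and

$$A=\frac{a\theta(1+2\eta)}{2(1+\beta)}\ge\frac{a\kappa}{8}>\frac1L.$$

If $\theta\le\kappa/2$, put $s_0=\sqrt{2\theta/\kappa}\le1$. Take the largest $n\ge4$ for which $s:=\tan(\pi/n)\ge s_0$. Since $s\le4/n$ and $s_0>\pi/(n+1)\ge2/n$, we have

$$2\theta/\kappa\le s^2\le8\theta/\kappa.$$

At the $n$th roots of unity, $|\sin\psi|\le(1-\cos\psi)/s$. It therefore suffices to show that $B\ge0$ and $A-B/s>1/L$.

Put $b=1+\beta$, $p=1+(1+2\eta)s^2$ and $D=a\theta/(2s(b^2s^2+\theta^2))$. From $z=(1+is)/(1-is)$ we obtain

$$A=D(pbs-2\eta s\theta),\qquad B=D(p\theta+2\eta bs^2)\ge0.$$

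We have $b+\theta=2$, $p\ge1$, $b-4\eta=2\kappa-\theta\ge\kappa$ and $b^2s^2+\theta^2\le5s^2$. Consequently,

$$A-\frac Bs=\frac Ds\big(s^2(pb-4\eta)-p\theta\big)\ge\frac Ds(\kappa s^2-\theta)\ge\frac{a\theta\kappa}{20s^2}\ge\frac{a\kappa^2}{160}>\frac1L.$$

**Step 3: starting from zero momentum.** Keep the orbit for $t\ge2$, but redefine

$$g_1=m^\circ z/\theta,\qquad x_1=z^2+a\big((1-\mu)m^\circ z+\mu g_1\big).$$

The recursions now hold with $m_0=0$. Only pairs that contain the index $1$ can violate (7). By periodicity, the violation is bounded.

To repair it, append a real coordinate $y_t$ that runs the constant phase on $U(y)=\frac L4\max\{y,0\}^2$ from $y_1=R>0$. Add $U(y_t)$ to $f_t$, and append $U'(y_t)$ to $g_t$.

The sequence $y_t$ is nonincreasing. It is bounded, because either it stays positive or its momentum eventually decays geometrically. Moreover, $U'(y_1)-U'(y_t)\ge c'R$ for all $t\ge2$, where $c'>0$ does not depend on $R$.

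The function $U$ is convex with $(L/2)$-Lipschitz derivative. So the new coordinate contributes slack at least $(U'(y_j)-U'(y_t))^2/(2L)$ to (7). For large $R$, (7) holds for all pairs.

**Step 4: the function and the tail.** Define

$$\varphi_t(x)=f_t+\langle g_t,x-x_t\rangle+\frac{\|g_t\|^2}{2L},\qquad x_t^+=x_t-g_t/L.$$

Inequality (7) says exactly that $\varphi_j(x_j^+)\ge\varphi_t(x_j^+)$. Put

$$F_1=-\frac{|\gamma|^2}{2L},\qquad F_0=|\gamma|^2\Big(\frac1{2L}-A\Big)<F_1.$$

Since $U-(U')^2/(2L)=U/2$, we have $\varphi_t(x_t^+)\ge F_1$ for $t\ge2$. This also holds for $t=1$ when $R$ is large.

At a point with planar part $0$ and $y\le0$, direct substitution gives $\varphi_t\le F_0$ for $t\ge2$. For sufficiently negative $y$, also $\varphi_1\le F_0$. Call such a point $x^\circ$.

Append one more coordinate $w$, initially zero. For $\rho>0$, let

$$F(x,w)=\max\Big\{\sup_t\varphi_t(x),\ F_1-\rho w,\ F_0\Big\},\qquad f(\cdot)=\min_{u}\Big\{F(u)+\frac L2\|\cdot-u\|^2\Big\}.$$

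The triples are bounded, so $F$ is finite, convex and Lipschitz. Its Moreau envelope $f$ is convex and Lipschitz, and has $L$-Lipschitz gradient. Since $(g_t,0)\in\partial F(x_t^+,0)$, we have $\nabla f(x_t,0)=(g_t,0)$. The constant phase on $f$ thus follows our sequence. The minimum of $f$ is $F_0$, attained at $(x^\circ,(F_1-F_0)/\rho)$.

The $w$-derivative of $f$ lies in $[-\rho,0]$. Hence $0\le w\le\rho S$ throughout the run, for every $\tau$. At each iterate,

$$f\ge F_1-\rho w-\frac{\rho^2}{2L}\ge F_1-\rho^2\Big(S+\frac1{2L}\Big)\ge\frac{F_0+F_1}{2},$$

provided $\rho$ is small enough.

The constant-phase states are bounded, the tail is finite, and $f$ is Lipschitz. So all iterates lie within a distance $D_0$ of the minimizer, uniformly in $\tau$. Convexity gives $\|\nabla f\|\ge(F_1-F_0)/(2D_0)>0$ at every iterate.

Finally, replace $f$ by $r^2f(\cdot/r)$ and multiply the starting point by $r$. This scales the whole trajectory and preserves smoothness. For small $r>0$, the gap is at most $\Delta$. The resulting positive lower bound does not depend on $T$, which proves both claims. ∎

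### B. Proof of Theorem 2

#### B.1. Certificates

The function $f+\frac\ell2\|\cdot\|^2$ is convex with $2L$-Lipschitz gradient. A convex function $H$ with $M$-Lipschitz gradient satisfies [18, Theorem 2.1.5]

$$H(x)\ge H(y)+\langle\nabla H(y),x-y\rangle+\frac{\|\nabla H(x)-\nabla H(y)\|^2}{2M}.$$

Using $\|u+v\|^2\ge\frac12\|u\|^2-\|v\|^2$ and $\ell\le L$, we obtain

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\frac{\|\nabla f(x)-\nabla f(y)\|^2}{8L}-\ell\|x-y\|^2.\tag{8}$$

Call a pair $(B,q)$, consisting of a function and a vector, a *certificate* if for all $x,x'$ and $\vartheta\in(0,1]$,

$$B(x)\ge\frac{\|\nabla f(x)-q\|^2}{8L},\tag{9}$$

$$B(x')\le\Big(1+\frac\vartheta4\Big)B(x)+\langle\nabla f(x')-q,x'-x\rangle-\frac{\|\nabla f(x')-\nabla f(x)\|^2}{8L}+\frac{20\ell}{\vartheta}\|x'-x\|^2.\tag{10}$$

**Lemma 1.** *The pair $(f-f^*,0)$ is a certificate. So is $(B^y,\nabla f(y))$ for every $y$, where*

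$$B^y(x)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle+2\ell\|x-y\|^2.$$

*Convex combinations of certificates are certificates.*

*Proof.* Inequality (8), with base point $x'$, gives

$$f(x')-f(x)\le\langle\nabla f(x'),x'-x\rangle-\frac{\|\nabla f(x')-\nabla f(x)\|^2}{8L}+\ell\|x'-x\|^2.\tag{11}$$

Together with $f-f^*\ge\|\nabla f\|^2/(2L)$, this proves the first claim.

For $B^y$, inequality (8) gives both (9) and $B^y(x)\ge\ell\|x-y\|^2$. Young's inequality then yields

$$2\ell\big(\|x'-y\|^2-\|x-y\|^2\big)\le\frac\vartheta4B^y(x)+2\ell\Big(1+\frac8\vartheta\Big)\|x'-x\|^2.$$

Adding (11) proves (10). Finally, (10) is affine in $(B,q)$, and the right side of (9) is convex in $q$. ∎

Start from $(B_1,q_1)=(f-f^*,0)$, and define the certificates

$$(B_{t+1},q_{t+1})=\Big(1-\frac{\theta_t}2\Big)(B_t,q_t)+\frac{\theta_t}2\big(B^{x_{t+1}},\nabla f(x_{t+1})\big).$$

Thus $q_t$ averages the true gradients at half the rate of the momentum. With $r_t=m_t-q_t$, the potential is

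$$\Psi_t=\frac{B_t(x_t)}{\lambda_t}+\|q_t\|_{P_t}^2+\|r_t\|_{P_t}^2.$$

In the constant phase we also use the energy

$$V_t=\frac{1-\theta/2}{\lambda}\big(f(x_t)-f^*\big)+\frac12\|m_t\|_{P_t}^2.$$

Both are nonnegative. They are integrable, because A1 and A3 give finite second moments of the iterates by induction.

#### B.2. One step

Throughout the schedule,

$$\theta_t\le c,\qquad L\lambda_t\theta_t^2\le c^2,\qquad \ell\lambda_t\le\tfrac1{400},\qquad a_t\le2\theta_t\lambda_t,\qquad \eta\theta_t\le\mu_t\le2\eta\theta_t.\tag{12}$$

**Lemma 2.** *Fix $\tau$. At every step $t\ge1$ of either phase,*

$$\mathbb E\Psi_{t+1}\le\mathbb E\Big[\frac{1-\theta_t/4}{\lambda_{t+1}}B_t(x_t)+\|q_t\|_{P_t}^2+(1-\theta_t)\|r_t\|_{P_t}^2+80\ell\lambda_t\theta_t\|m_t\|_{P_t}^2\Big]+\frac{2\theta_t^2\sigma^2}{c}.\tag{13}$$

*In the constant phase, also*

$$\mathbb EV_{t+1}\le\mathbb E\Big[V_t-\Big(\frac12-4\ell\lambda\Big)\theta\|m_t\|_{P_t}^2\Big]+\frac{2\theta^2\sigma^2}{c}.\tag{14}$$

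*Proof.* Drop the index $t$ from $\theta,\mu,a,m,q,r,P$. Put $h=\eta-\frac12$, so that $c=h/(10\eta^2)$. Define the $\mathcal F_t$-measurable vectors

$$u=g_t-m,\qquad \xi=\nabla f(x_{t+1})-g_t,\qquad p=\nabla f(x_{t+1})-q=u+\xi+r.$$

Let $J=\|\nabla f(x_{t+1})-\nabla f(x_t)\|^2$. The update is $x_{t+1}-x_t=-aP(m+\mu u)$.

*Four estimates.* Both calculations below contain the term

$$\Gamma=-\theta\mu\langle u+\xi,u\rangle_P+\frac{\theta^2}2\|u+\xi\|_P^2.$$

With $\nu=\mu/\theta\in[\eta,2\eta]$, it equals

$$\Gamma=\theta^2\Big[-\big(\nu-\tfrac12\big)\|u\|_P^2+(1-\nu)\langle u,\xi\rangle_P+\tfrac12\|\xi\|_P^2\Big].$$

The first coefficient is negative because $\eta>1/2$. For every vector $v$, Young's inequality gives

$$2\eta|\langle u,v\rangle_P|\le\frac h4\|u\|_P^2+\frac2{5c}\|v\|_P^2.$$

Using $|1-\nu|\le2\eta$ and $\theta\le c\le1/20$, we get

$$\Gamma\le-\frac{3h}4\theta^2\|u\|_P^2+\frac{\theta^2}{2c}\|\xi\|_P^2,\tag{15}$$

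$$\theta\mu|\langle u,v\rangle_P|\le\frac h4\theta^2\|u\|_P^2+\frac\theta2\|v\|_P^2.\tag{16}$$

Next, $\|\xi\|_P^2\le2J+2\|\zeta_t\|^2$, and (12) gives $8La\theta\le16c^2\le c$. Therefore

$$\frac{\theta^2}{2c}\|\xi\|_P^2-\frac\theta a\cdot\frac J{8L}\le\frac{\theta^2}c\|\zeta_t\|^2.\tag{17}$$

Finally, $\mu^2\le4\eta^2c\theta\le h\theta$ and $P\preceq I$. Hence

$$\frac{20\ell}a\|x_{t+1}-x_t\|^2\le80\ell\lambda_t\big(\theta\|m\|_P^2+h\theta^2\|u\|_P^2\big).\tag{18}$$

*The potential.* Since $B^y(y)=0$, definition (5) gives $B_{t+1}(x_{t+1})/\lambda_{t+1}=(\theta/a)B_t(x_{t+1})$. Apply (10) with $\vartheta=\theta$, and use $(1+\theta/4)(1-\theta/2)\le1-\theta/4$:

$$\frac{B_{t+1}(x_{t+1})}{\lambda_{t+1}}\le\frac{1-\theta/4}{\lambda_{t+1}}B_t(x_t)-\theta\langle p,m+\mu u\rangle_P-\frac\theta a\cdot\frac J{8L}+\frac{20\ell}a\|x_{t+1}-x_t\|^2.\tag{19}$$

The two vectors in the potential evolve as

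$$q_{t+1}=q+\frac\theta2p,\qquad r_{t+1}=(1-\theta)r+\frac\theta2p+\theta\zeta_{t+1}.$$

We first use $P_{t+1}\preceq P$ pathwise, and then take the conditional expectation. The matrix $P$ is $\mathcal F_t$-measurable, so the terms linear in $\zeta_{t+1}$ vanish. Since $q+r=m$ and $p-r=u+\xi$,

$$\begin{aligned}
&\mathbb E\big[\|q_{t+1}\|_{P_{t+1}}^2+\|r_{t+1}\|_{P_{t+1}}^2\mid\mathcal F_t\big]\\
&\quad\le\|q\|_P^2+\Big(1-2\theta+\frac{\theta^2}2\Big)\|r\|_P^2+\theta\langle m,p\rangle_P+\frac{\theta^2}2\|u+\xi\|_P^2+\theta^2\sigma^2.
\end{aligned}\tag{20}$$

Add (19) and (20). The terms $\theta\langle m,p\rangle_P$ cancel, and

$$-\theta\mu\langle p,u\rangle_P+\frac{\theta^2}2\|u+\xi\|_P^2=\Gamma-\theta\mu\langle r,u\rangle_P.$$

Apply (15), then (16) with $v=r$, then (17) and (18). The coefficient of $h\theta^2\|u\|_P^2$ is at most $-\frac34+\frac14+\frac15<0$. The coefficient of $\|r\|_P^2$ is at most $1-\theta$. The noise terms have total expectation at most $2\theta^2\sigma^2/c$. This proves (13).

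*The energy.* In the constant phase, the coefficient of $f$ in $V_t$ is $\theta/a$. Use (11) together with

$$\nabla f(x_{t+1})=m+u+\xi,\qquad m_{t+1}=m+\theta(u+\xi)+\theta\zeta_{t+1}.$$

As before, $P_{t+1}\preceq P$ gives

$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-\theta\|m\|_P^2-\theta\mu\langle m,u\rangle_P+\Gamma-\frac\theta a\cdot\frac J{8L}+\frac{\theta\ell}a\|x_{t+1}-x_t\|^2+\frac{\theta^2\sigma^2}2.$$

Apply (15), then (16) with $v=m$, then (17), and (18) divided by $20$. The coefficient of $\|u\|_P^2$ is again negative, and (14) follows. ∎

#### B.3. The constant phase

Consider the run that never switches. Add (13) and (14), and use $84\ell\lambda\le1/4$:

$$\mathbb E(V_{t+1}+\Psi_{t+1})\le\mathbb E(V_t+\Psi_t)-\theta\,\mathbb E\Big[\frac{B_t(x_t)}{4\lambda}+\frac{\|m_t\|_{P_t}^2}4+\|r_t\|_{P_t}^2\Big]+\frac{4\theta^2\sigma^2}c.$$

Since $\|q_t\|_{P_t}^2\le2\|m_t\|_{P_t}^2+2\|r_t\|_{P_t}^2$, the bracket is at least $\Psi_t/8$.

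Initially, $r_1=m_1=\theta g_1$ and $\mathbb E\|g_1\|^2\le2L\Delta+\sigma^2$. By (12),

$$\mathbb E(V_1+\Psi_1)\le\frac{3\Delta}\lambda+\frac32\theta^2\sigma^2.$$

Given $\tau=t$, the actual run agrees with this run up to and including $\Psi_t$. Summing over $t\le N$ therefore gives

$$\mathbb E\Psi_\tau\le\frac{24\Delta}{\lambda\theta N}+\frac{33\theta\sigma^2}c.\tag{21}$$

#### B.4. The tail

Let $t_*$ be the first index $t\ge\tau$ with $\lambda_t\le1/L$. All sums below are over $\tau\le t<t_*$.

If the tail is nonempty, then $\lambda_{t_*}\ge1/(2L)$. The recursion for $\lambda_t$ gives

$$\sum\theta_t\le4\log(2L\lambda)\le8K,\qquad \sum\lambda_t\theta_t\le4\lambda.$$

So at most $8N/c$ steps have $\theta_t=cK/N$. Every other step decreases $\sqrt{L\lambda_t}$ by at least $c/8$, and initially $\sqrt{L\lambda}\le N$. Hence there are at most $8N/c$ other steps. It follows that $t_*\le17N/c\le T$, and thus $x_T=x_{t_*}$. When $\sigma>0$, we also have $\sum\theta_t^2\le8cK^2/N$.

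In the tail, $(1-\theta_t/4)/\lambda_{t+1}=1/\lambda_t$. Since $\|m_t\|_{P_t}^2\le2\Psi_t$, inequality (13) gives, for fixed $\tau$,

$$\mathbb E\Psi_{t+1}\le(1+160\ell\lambda_t\theta_t)\,\mathbb E\Psi_t+\frac{2\theta_t^2\sigma^2}c.$$

The product of the growth factors is at most $e^{640\ell\lambda}\le e^{1.6}<5$. Averaging over $\tau$, we obtain

$$\mathbb E\Psi_{t_*}\le5\Big(\mathbb E\Psi_\tau+\frac{16\sigma^2K^2}N\Big).$$

By (9), A2 and $\lambda_{t_*}\le1/L$,

$$\|\nabla f(x_{t_*})\|^2\le16LB_{t_*}(x_{t_*})+2\|q_{t_*}\|^2\le16\chi\Psi_{t_*}.$$

Combining these bounds with (21) yields

$$\mathbb E\|\nabla f(x_T)\|^2\le80\chi\Big(\frac{24\Delta}{\lambda\theta N}+\frac{33\theta\sigma^2}c+\frac{16\sigma^2K^2}N\Big).\tag{22}$$

#### B.5. Substituting the parameters

By the choice of $\theta$, the first two terms in the bracket of (22) are at most a constant depending on $\eta$ times

$$\frac\Delta{\lambda N}+\frac\Delta N\sqrt{\frac L\lambda}+\sigma\sqrt{\frac\Delta{\lambda N}}.$$

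Since $1/\lambda\le400\ell+L/N^2+\sigma^2/(N\Delta)$, these three quantities satisfy

$$\begin{aligned}
\frac\Delta{\lambda N}&\le\frac{400\ell\Delta}N+\frac{L\Delta}{N^3}+\frac{\sigma^2}{N^2},\\
\frac\Delta N\sqrt{\frac L\lambda}&\le\frac{20\sqrt{L\ell}\,\Delta}N+\frac{L\Delta}{N^2}+\frac{\sigma\sqrt{L\Delta}}{N^{3/2}},\\
\sigma\sqrt{\frac\Delta{\lambda N}}&\le20\sigma\sqrt{\frac{\ell\Delta}N}+\frac{\sigma\sqrt{L\Delta}}{N^{3/2}}+\frac{\sigma^2}N.
\end{aligned}$$

Now use $\sigma\sqrt{L\Delta}/N^{3/2}\le L\Delta/N^2+\sigma^2/N$, together with $\ell\le\sqrt{L\ell}$, $K\ge1$ and $N\ge cT/34$. This proves (6). The bound on $K$ follows from (4).

The proof used only that $P_t$ is adapted and satisfies $I/\chi\preceq P_{t+1}\preceq P_t\preceq I$. It therefore also covers RSG, where $P_t=I$. ∎

### C. Proof of Corollary 3

Take $T$ to be a sufficiently large multiple of the stated expression. Each of the first three terms of (6), including its constant, is then at most $\delta^2/4$.

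For the last term, assume $\sigma>0$ and write $T=A\sigma^2\Lambda^2/\delta^2$ with $A\ge1$. If $L/\ell\le L\Delta/\delta^2$, then $K\le\Lambda$. Otherwise,

$$K\le\log\big(e+A\Lambda^2L\Delta/\delta^2\big)\le\log A+3\Lambda.$$

In both cases $\sigma^2K^2/T\le\delta^2(3+\log A)^2/A$. This is at most $\delta^2/(4C_\eta)$ for large $A$. For ARSG, apply the same argument with $\delta^2/\chi$. ∎

## References

[1] Y. Chen, H. Jing, W. Zhao, Z. Liu, O. Li, L. Qiao, W. Xue, G. Yang. An adaptive remote stochastic gradient method for training neural networks. arXiv:1905.01422.

[2] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

[3] J. Ma, D. Yarats. Quasi-hyperbolic momentum and Adam for deep learning. ICLR, 2019.

[4] X. Chen, S. Liu, R. Sun, M. Hong. On the convergence of a class of Adam-type algorithms for non-convex optimization. ICLR, 2019.

[5] D. Zhou, J. Chen, Y. Cao, Z. Yang, Q. Gu. On the convergence of adaptive gradient methods for nonconvex optimization. arXiv:1808.05671.

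[6] A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, V. Cevher. A new regret analysis for Adam-type algorithms. ICML, 2020.

[7] H. Li, A. Rakhlin, A. Jadbabaie. Convergence of Adam under relaxed assumptions. NeurIPS, 2023.

[8] V. Mai, M. Johansson. Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization. ICML, 2020.

[9] A. Alacaoglu, Y. Malitsky, V. Cevher. Convergence of adaptive algorithms for constrained weakly convex optimization. NeurIPS, 2021.

[10] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Accelerated methods for nonconvex optimization. SIAM J. Optim., 2018.

[11] G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.

[12] Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. NeurIPS, 2018.

[13] D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019.

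[14] A. Alacaoglu. How to make the gradient mapping small for constrained stochastic min-max problems and beyond. arXiv:2609.08380.

[15] B. Shi, S. Du, M. Jordan, W. Su. Understanding the acceleration phenomenon via high-resolution differential equations. Math. Program., 2022.

[16] B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

[17] A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program., 2017.

[18] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[19] C. Jin, P. Netrapalli, M. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. COLT, 2018.

[20] D. Kim, J. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. J. Optim. Theory Appl., 2021.

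[21] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.

[22] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[23] D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. ICML, 2019.
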